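\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\gK}{\widehat g_{\mathrm{KAE}}}
\newcommand{\gO}{\widehat g_{\mathrm{oracle}}}

\title{The Oracle Property of Kernelized Advantage Estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for training large language models (LLMs) subtract a baseline from each reward to reduce variance. Kernelized advantage estimation (KAE) obtains this baseline by smoothing the rewards that the same prompt received at earlier iterations. Its main guarantee is an oracle property: the gradient estimator is asymptotically as accurate as one built from the true value function.

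This paper gives a short, self-contained proof of that guarantee and of the accompanying bounds on the value estimator and the learned policy. The proof consists of one orthogonal expansion, one decomposition of the baseline error and one telescoping sum. It removes a term from the gradient bound, sharpens the policy bound, and accounts for the dependence of the policy on past rewards. Two examples show where the original statements need qualification.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is now a standard way to train LLMs to reason. The algorithms in use descend from REINFORCE \citep{williams1992}, whose gradient estimates are noisy unless a good baseline is subtracted from the reward. A value network supplies such a baseline, as does the mean reward of a large group of completions \citep{shao2024}, but both are expensive. \citet{gong2026a} proposed KAE, which instead applies a kernel smoother to rewards already collected during training.

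Their main result is the oracle inequality for KAE's gradient estimator (their Theorem 2). It rests on a bound for the value estimator (their Theorem 1) and is carried to the learned policy by a convergence bound (their Theorem 3). We prove all three, keeping their numbering and using none of their five auxiliary lemmas. The simplifications are as follows.

\begin{enumerate}[leftmargin=*]
\item \textbf{Value estimation.} We split the error exactly into reward noise, policy drift and normalization error, all in discrete time. No smooth path through the iterates has to be constructed.
\item \textbf{Gradient estimation.} The cross terms between completions in a group are at most the diagonal terms. Hence the excess mean squared error (MSE) of the gradient is controlled by the MSE of the baseline alone. The separate analysis of the cross terms disappears, together with the second inverse moment it required and the error term it produced.
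\item \textbf{Policy optimization.} We start the recursion at a late iteration, where the suboptimality gap is bounded for free, and telescope. No estimate of products, and no bound on the early gradient errors, is needed.
\end{enumerate}

Two of the original statements need a qualification, which we show to be unavoidable. The variance bound in Theorem 1 holds when the parameter path is nonrandom, as the original proof treats it. For the random path of the algorithm it can fail (Example~\ref{ex:path}), and we prove the corresponding MSE bound instead. The constants in the original Theorem 2 must depend on the group size $G$ (Example~\ref{ex:G}). This is harmless in the fixed-$G$ setting of \citet{gong2026a}, and our bound makes the dependence explicit.

\subsection{Related Work}

The argument draws on the variance analysis of policy gradients and on stochastic approximation.

\textbf{Baselines for LLM reasoning}. The closest work is \citet{gong2026a}, which contains the only earlier proof known to us. We retain its route from value to gradient to policy, its conditioning on the number of visits to a prompt, and its observation that the error due to the baseline is orthogonal to the oracle estimator. Leave-one-out baselines go back to \citet{kool2019}, and the variance cost of a suboptimal baseline was studied by \citet{greensmith2004}. For a single completion, \citet[Theorem 3.1]{zhang2026} bound this cost by the MSE and bias of the baseline.

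Our orthogonal expansion is a Hoeffding decomposition \citep{hoeffding1948}. \citet{zhou2026} applied this tool to the group-mean baseline, and \citet[Lemma 1]{gong2026b} give the resulting variance in closed form. \citet{han2026} give exact variances for both a constant baseline and the group mean. Lemma~\ref{lem:one} does the same computation for a combination of the two.

\textbf{Tracking and stochastic approximation}. Separating martingale noise from drift is standard when tracking a moving parameter \citep[e.g.,][]{belitser2013}. The recursion behind Theorem~\ref{thm:policy} is of the type studied by \citet{chung1954}. Solving it with polynomial weights is also standard, and \citet{karimi2016} do so under the Polyak--\L{}ojasiewicz condition. The integral we use for a binomial inverse moment is the device of \citet{chao1972}.

\section{Preliminaries: Policy Gradients for LLM Reasoning}

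Let $\mathcal X$ be a set of $m$ prompts. Given $x\in\mathcal X$, the policy draws a completion $Y\sim\pi_\theta(\cdot|x)$, with reward $Z=r(x,Y)$ and score $S=\nabla_\theta\log\pi_\theta(Y|x)$. The value function is $V^{\pi_\theta}(x)=\E^{\pi_\theta}(Z|x)$, and the objective $J(\theta)$ is its average over $\mathcal X$. As usual,
\begin{equation}\label{eq:score}
\E^{\pi_\theta}(S|x)=0,\qquad \nabla J(\theta)=\frac1m\sum_{x\in\mathcal X}\E^{\pi_\theta}(SZ|x).
\end{equation}
We measure a gradient estimator by $\MSE(\widehat g(\theta))=\E\|\widehat g(\theta)-\nabla J(\theta)\|^2$, and a policy by its suboptimality gap $\Delta(\pi_\theta)=\sup_{\Theta}J-J(\theta)$. The parameter set $\Theta$ is understood to contain the iterates.

\section{Kernelized Advantage Estimation}

Fix a kernel $K$ and a bandwidth $0<h<1$. At iteration $i\ge0$, KAE selects a minibatch $\cB_i$ of $B$ prompts. For each $x\in\cB_i$ it independently draws $G$ completions from $\pi_{\theta_i}(\cdot|x)$, with rewards $Z_i^{(g)}(x)$ and scores $S_i^{(g)}(x)$. Let $n_i(x)$ count the iterations $j<i$ with $x\in\cB_j$, and put
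\[
V_i(x)=V^{\pi_{\theta_i}}(x),\qquad N_i(x)=Gn_i(x)+G-1,\qquad M_i(x)=hGn_i(x)+(G-1)K(0).
\]
If $n_i(x)\ge1$, the baseline for the $g$th completion is
\begin{equation}\label{eq:V}
\widehat V_i^{(g)}(x)=\frac1{M_i(x)}\Big[\sum_{j<i:\,x\in\cB_j}K\Big(\frac{i-j}{ih}\Big)\sum_{k=1}^GZ_j^{(k)}(x)+K(0)\sum_{k\ne g}Z_i^{(k)}(x)\Big].
\end{equation}
If $n_i(x)=0$, it is the mean of the other $G-1$ current rewards, which we take to be $0$ when $G=1$. The update is $\theta_{i+1}=\theta_i+\eta_i\gK(\theta_i)$, where
\[
\gK(\theta_i)=\frac1{BG}\sum_{x\in\cB_i}\sum_{g=1}^GS_i^{(g)}(x)\big[Z_i^{(g)}(x)-\widehat V_i^{(g)}(x)\big].
\]
Replacing $\widehat V_i^{(g)}(x)$ by $V_i(x)$ in this formula defines $\gO(\theta_i)$.

\section{Theoretical Results}

\textbf{Summary}. Theorem~\ref{thm:value} bounds the error of the baseline, Theorem~\ref{thm:grad} is the oracle inequality, and Theorem~\ref{thm:policy} converts gradient accuracy into policy quality. Proofs are in the Appendix. The assumptions are those of \citet{gong2026a}.

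\begin{assumption}[Prompt sampling]\label{a:iid}
Each $\cB_i$ is a uniformly random $B$-subset of $\mathcal X$, independent of the past.
\end{assumption}
\begin{assumption}[Boundedness]\label{a:bdd}
There are constants $R$ and $\Gamma$ with $|Z|\le R$ and $\|S\|\le\Gamma$ almost surely.
\end{assumption}
\begin{assumption}[Kernel]\label{a:ker}
$K$ is Lipschitz on $[0,1]$, vanishes elsewhere, and has integral one.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:lip}
The maps $\theta\mapsto V^{\pi_\theta}(x)$ and $\theta\mapsto\nabla J(\theta)$ are $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Learning rate]\label{a:lr}
For a constant $\beta>0$, $\eta_i=\beta/i$ whenever $i\ge1$.
\end{assumption}

We keep two conventions that are implicit in the original proofs. The first is $K(0)\ge0$, without which the denominator in \eqref{eq:V} can vanish; elsewhere $K$ may be negative. The second is that Assumption~\ref{a:lip} holds on an open convex set containing $\Theta$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $K,R,\Gamma,L,\beta$. In particular, $C$ does not depend on $i,h,m,B$ or $G$.

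\begin{theorem}[Error of the value estimator]\label{thm:value}
Let Assumptions \ref{a:iid}--\ref{a:lr} hold and let $i\ge1$. Take all moments conditionally on $x\in\cB_i$ and on $N_i(x)$, and set
\[
v_i(x)=\frac{1+G\{1-n_i(x)/i\}}{\{N_i(x)+1\}h}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the completions are drawn along a nonrandom path with $\|\theta_{j+1}-\theta_j\|\lesssim1/j$ for $j\ge1$, and $N_i(x)\ge1$, then
\[
\big|\E\widehat V_i^{(g)}(x)-V_i(x)\big|\lesssim h+\frac1{ih},\qquad \Var\big(\widehat V_i^{(g)}(x)\big)\lesssim v_i(x).
\]
\item Along the random path generated by KAE,
\[
\E\big[\widehat V_i^{(g)}(x)-V_i(x)\big]^2\lesssim h^2+\frac1{i^2h^2}+v_i(x).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $G$ we have $v_i(x)=O(1/\{N_i(x)h\})$. Part (i) is thus Theorem 1 of \citet{gong2026a} in the model used by its proof, where the $V_j(x)$ are constants and the rewards are independent given the prompts. Part (ii) gives the same MSE when past rewards influence the policy. In particular, it gives the rate $N_i(x)^{-2/3}$ when $h\asymp N_i(x)^{-1/3}$.
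\end{remark}

We next turn to the gradient estimator, which requires one more condition.

\begin{assumption}[Uncorrelatedness]\label{a:unc}
Given the prompt and the policy, $Z$ and $\|S\|^2$ are uncorrelated.
\end{assumption}

\begin{theorem}[Oracle inequality for the gradient]\label{thm:grad}
Under Assumptions \ref{a:iid}--\ref{a:unc}, for every $i\ge1$,
\[
0\le\MSE(\gK(\theta_i))-\MSE(\gO(\theta_i))\lesssim\frac{h^2}{BG}+\frac1{i^2h^2BG}+\frac{m+G(m-B)}{ihB^2G^2}.
\]
\end{theorem}

\begin{remark}
The remainder in Theorem 2 of \citet{gong2026a} is of order
\begin{equation}\label{eq:orig}
\frac{h^2}{BG}+\frac1{i^2h^2BG}+\frac m{ihB^2G^2}+\frac{m^2}{i^2h^2B^3G^2}.
\end{equation}
For fixed $G$, Theorem~\ref{thm:grad} gives this bound without its last term. When $B=m$ it does so uniformly in $G$. In general the constant in front of \eqref{eq:orig} grows at most linearly in $G$, and Example~\ref{ex:G} shows that this growth occurs.
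\end{remark}

Finally, we consider the learned policy.

\begin{assumption}[Polyak--\L{}ojasiewicz condition]\label{a:PL}
For some $\mu>1/(2\beta)$, $\|\nabla J(\theta)\|^2\ge2\mu\Delta(\pi_\theta)$ throughout $\Theta$.
\end{assumption}

\begin{theorem}[Suboptimality gap]\label{thm:policy}
Let Assumptions \ref{a:iid}--\ref{a:lr} and \ref{a:PL} hold, and put $\varepsilon=2\mu\beta-1$. There are constants $c_2,c_3$, depending only on $\beta,\mu,L$, such that for all $1\le n_0\le n$,
\begin{equation}\label{eq:policy}
\E\Delta(\pi_{\theta_n})\le c_2\Big(\frac{n_0}n\Big)^{1+\varepsilon}+\frac{c_3}n\sup_{k\ge n_0}\MSE(\gK(\theta_k)).
\end{equation}
\end{theorem}

This implies Theorem 3 of \citet{gong2026a}, whose bound has $c_2n_0$ in place of $c_2$ and a further term $c_1n^{-1-\varepsilon}$.

\begin{corollary}[Oracle property]\label{cor:oracle}
Let Assumptions \ref{a:iid}--\ref{a:unc} hold with $m,B,G$ fixed. Suppose iteration $i$ uses a bandwidth $h_i<1$, where $h_i\downarrow0$ and $ih_i\to\infty$. Then $\MSE(\gK(\theta_i))-\MSE(\gO(\theta_i))\to0$. If Assumption~\ref{a:PL} also holds, then \eqref{eq:policy} holds with its supremum replaced by $\sup_{k\ge n_0}\MSE(\gO(\theta_k))+o(1)$ as $n_0\to\infty$.
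\end{corollary}

\section{Conclusion}

The oracle property of KAE follows from elementary second-moment calculations. The excess gradient error is at most a multiple of the baseline error (Lemma~\ref{lem:one}). That error is small because the policy moves little across the kernel window (Theorem~\ref{thm:value}). These two facts give the oracle inequality (Theorem~\ref{thm:grad}), and a telescoping sum carries it to the policy (Theorem~\ref{thm:policy}).

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\section{Proofs}

By Assumption~\ref{a:iid}, the whole schedule $\cB=(\cB_0,\cB_1,\ldots)$ may be drawn before training starts. Let $\E_i$ denote expectation given $\cB$ and all completions before iteration $i$, and put
\[
D_i=\gO(\theta_i)-\gK(\theta_i).
\]
The only auxiliary result is Lemma~\ref{lem:one} in Section~\ref{sec:lemma}, which bounds $D_i$ by the error of the baseline.

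\subsection{Proof of Theorem \ref{thm:value}}

Drop $x$ and $g$ from the notation, and write $n,M,v$ for $n_i(x),M_i(x),v_i(x)$. Here $\E$ and $\Var$ are conditional as in the statement. If $n=0$, then $v\ge1$ and $\widehat V_i$ is bounded, and it is unbiased when $G\ge2$, so both parts hold.

Let $n\ge1$. Put $q=n/i$, and for $0\le j<i$ put $\xi_j=\mathbf 1\{x\in\cB_j\}$ and $w_j=K((i-j)/(ih))$. The weights $w_j$ are bounded and vanish outside the window $I=\{j:i-ih\le j<i\}$, which has at most $ih$ elements. Subtracting $V_i$ from \eqref{eq:V} gives
\begin{equation}\label{eq:split}
M(\widehat V_i-V_i)=W+G\sum_j\xi_jw_j(V_j-V_i)+GV_iU,
\end{equation}
where
\[
W=\sum_j\xi_jw_j\sum_{k}(Z_j^{(k)}-V_j)+K(0)\sum_{k\ne g}(Z_i^{(k)}-V_i),\qquad U=\sum_j\xi_jw_j-nh.
\]

The $\xi_j$ are exchangeable with constant sum $n$. So they have mean $q$ and pairwise covariance $-q(1-q)/(i-1)$; for $i=1$ they are constant. Hence, for constants $|a_j|\lesssim1$ that vanish outside $I$,
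\begin{equation}\label{eq:srs}
\Var\Big(\sum_ja_j\xi_j\Big)\le2q(1-q)\sum_ja_j^2\lesssim(1-q)nh.
\end{equation}
Given $\cB$, the summands of $W$ are bounded martingale differences. Also, $\sum_jw_j$ differs from $\int_0^iK(u/(ih))\,du=ih$ by at most the total variation of $K$. Therefore
\begin{equation}\label{eq:WU}
\E(W|\cB)=0,\qquad \E W^2\lesssim Gq|I|+(G-1)K(0)\le M,\qquad|\E U|=q\Big|\sum_jw_j-ih\Big|\lesssim q.
\end{equation}
Finally, $M\ge Gnh$ and $N_i(x)+1=G(n+1)\le 2Gn$ give
\begin{equation}\label{eq:v}
\frac{M+G^2(1-q)nh}{M^2}\le\frac1{Gnh}+\frac{1-q}{nh}\le2v.
\end{equation}

\noindent\textbf{Part (i).} We have $|V_j-V_i|\lesssim h$ for $j\in I$. For $h>1/2$ this holds by boundedness. For $h\le1/2$, at most $ih$ steps separate $\theta_j$ from $\theta_i$, each of length $\lesssim1/i$. Taking means in \eqref{eq:split},
\[
|\E\widehat V_i-V_i|\lesssim\frac{Gq|I|h+Gq}{Gnh}\le h+\frac1{ih}.
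\]
Up to a constant, $M\widehat V_i$ equals $W+G\sum_j\xi_jw_jV_j$. By \eqref{eq:srs} and \eqref{eq:WU} its variance is $\lesssim M+G^2(1-q)nh$, and \eqref{eq:v} completes the proof.

\medskip\noindent\textbf{Part (ii).} By its definition, every baseline at every iteration has absolute value $\lesssim1/h$. If $ih<1$, the window is empty and $|\widehat V_i|\le R$. So the claim is trivial unless $h\le1/2$ and $ih\ge1$, which we now assume.

By Lemma~\ref{lem:one}, $\E_t\gK(\theta_t)=\E_t\gO(\theta_t)$, which is bounded. The remainder
\[
\gK(\theta_t)-\E_t\gK(\theta_t)=\{\gO(\theta_t)-\E_t\gO(\theta_t)\}-D_t
\]
is a martingale difference with conditional second moment $\lesssim1/(Gh^2)$. Indeed, the term in braces averages $BG$ independent, centered, bounded vectors, and Lemma~\ref{lem:one} applies to $D_t$ with baseline errors $\lesssim 1/h$. For $j\in I$, the difference $\theta_i-\theta_j$ consists of at most $ih$ updates, each with $\eta_t\le2\beta/i$. By Assumption~\ref{a:lip},
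\[
\E[(V_j-V_i)^2|\cB]\lesssim\Big(\frac{ih}i\Big)^2+\frac{ih}{i^2}\cdot\frac1{Gh^2}=h^2+\frac1{Gih}=:d^2\le2.
\]
Let $\nu=\sum_{j\in I}\xi_j$. Given $\cB$, Minkowski's inequality bounds the second moment of the middle term of \eqref{eq:split} by a multiple of $G^2\nu^2d^2$. By \eqref{eq:srs} and \eqref{eq:WU}, we have $\E\nu^2\lesssim(nh)^2+(1-q)nh$ and $\E U^2\lesssim q^2+(1-q)nh$. Since $|V_i|\le R$, \eqref{eq:split} yields
\[
M^2\,\E(\widehat V_i-V_i)^2\lesssim(Gnh)^2d^2+G^2q^2+M+G^2(1-q)nh.
\]
Dividing by $M^2$ and using \eqref{eq:v} gives $\E(\widehat V_i-V_i)^2\lesssim d^2+(ih)^{-2}+v$. As $n\le i$, \eqref{eq:v} also gives $d^2\le h^2+2v$. \qed

\subsection{Proof of Theorem \ref{thm:grad}}

By Lemma~\ref{lem:one}, $D_i$ is orthogonal to $\gO(\theta_i)-\nabla J(\theta_i)$. Each prompt lies in $\cB_i$ with probability $p=B/m$, so the same lemma gives
\[
\MSE(\gK(\theta_i))-\MSE(\gO(\theta_i))=\E\|D_i\|^2\le\frac{2\Gamma^2}{BG}\max_{x}\E\big[\{\widehat V_i^{(1)}(x)-V_i(x)\}^2\,\big|\,x\in\cB_i\big].
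\]
It remains to average Theorem~\ref{thm:value}(ii) over $n=n_i(x)$, which is $\mathrm{Bin}(i,p)$ and independent of $\cB_i$. Since $\E(n+1)^{-1}=\int_0^1(1-p+pu)^i\,du\le1/\{(i+1)p\}$,
\[
\E v_i(x)=\frac1h\,\E\Big[\frac1{G(n+1)}+\frac1i\Big(\frac{i+1}{n+1}-1\Big)\Big]\le\frac1{ih}\Big(\frac1{Gp}+\frac1p-1\Big)=\frac{m+G(m-B)}{ihBG}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:policy}}

Write $\delta_k=\E\Delta(\pi_{\theta_k})$, $a=2\mu\beta>1$ and $c=\lceil L\beta\rceil$, and let $\sigma^2$ be the supremum in \eqref{eq:policy}. Since $J$ is $L$-Lipschitz, Assumption~\ref{a:PL} gives $0\le\delta_k\le L^2/(2\mu)$. Take
\[
c_2=(2c)^a\frac{L^2}{2\mu},\qquad c_3=\frac{3^aL\beta^2}{2(a-1)}.
\]
Then \eqref{eq:policy} is immediate for $n\le cn_0$, so let $n>cn_0$.

By Lemma~\ref{lem:one}, \eqref{eq:score} and Assumption~\ref{a:iid}, $\gK(\theta_k)$ has mean $\nabla J(\theta_k)$ given the iterations before $k$. As $\nabla J$ is $L$-Lipschitz, for $k\ge cn_0$,
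\[
\delta_{k+1}\le\delta_k-\frac\beta k\Big(1-\frac{L\beta}{2k}\Big)\E\|\nabla J(\theta_k)\|^2+\frac{L\beta^2\sigma^2}{2k^2}\le\Big(1-\frac a{k+c}\Big)\delta_k+\frac{L\beta^2\sigma^2}{2k^2}.
\]
The second step uses Assumption~\ref{a:PL} and the inequality $(k+c)\{1-c/(2k)\}\ge k$, valid for $k\ge c$. Bernoulli's inequality gives $1-a/u\le\{u/(u+1)\}^a$ for $u>0$. Multiplying by $(k+c+1)^a\le(3k)^a$, we obtain
\[
(k+c+1)^a\delta_{k+1}\le(k+c)^a\delta_k+(a-1)c_3\sigma^2k^{a-2}.
\]
Sum over $cn_0\le k<n$. By monotonicity, $\sum_{k=1}^{n-1}k^{a-2}\le\int_0^nt^{a-2}dt=n^{a-1}/(a-1)$. Hence $n^a\delta_n\le c_2n_0^a+c_3\sigma^2n^{a-1}$, which is \eqref{eq:policy}. \qed

\subsection{Proof of Corollary \ref{cor:oracle}}

Bandwidths before iteration $i$ enter the proofs of Theorems \ref{thm:value} and \ref{thm:grad} only through the bound $|\widehat V_t|\lesssim1/h_t\le1/h_i$. Both theorems therefore hold with $h=h_i$, and the remainder in Theorem~\ref{thm:grad} tends to zero. The proof of Theorem~\ref{thm:policy} does not involve the bandwidths. \qed

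\section{Lemma}\label{sec:lemma}

\begin{lemma}\label{lem:one}
Under Assumptions \ref{a:iid}--\ref{a:ker}, $\E_iD_i=0$ and
\[
\E_i\|D_i\|^2\le\frac{2\Gamma^2}{B^2G}\sum_{x\in\cB_i}\E_i\big[\widehat V_i^{(1)}(x)-V_i(x)\big]^2.
\]
If Assumption~\ref{a:unc} also holds, then $\E_i[D_i^\top\gO(\theta_i)]=0$.
\end{lemma}

\begin{proof}
Fix $x\in\cB_i$, and write $S_g=S_i^{(g)}(x)$ and $A_g=Z_i^{(g)}(x)-V_i(x)$. Under $\E_i$ the pairs $(S_g,A_g)$ are i.i.d.\ and centered, and
\[
\widehat V_i^{(g)}(x)-V_i(x)=e+\lambda\sum_{k\ne g}A_k
\]
for numbers $e,\lambda$ determined by the conditioning. So the contribution of $x$ to $BG\,D_i$ is
\[
T=e\sum_gS_g+\lambda\sum_{g<k}(S_gA_k+S_kA_g).
\]
Each summand vanishes when any one of its completions is integrated out. The summands are therefore centered and mutually orthogonal, and
\[
\E_i\|T\|^2=G\,\E_i\|S_1\|^2\big\{e^2+(G-1)\lambda^2\E_iA_1^2\big\}+G(G-1)\lambda^2\|\E_i(S_1A_1)\|^2.
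\]
The expression in braces equals $\E_i[\widehat V_i^{(1)}(x)-V_i(x)]^2$. By the Cauchy--Schwarz inequality, the second term on the right is at most the first. The same orthogonality gives $\E_i[T^\top\sum_gS_gA_g]=Ge\,\E_i(\|S_1\|^2A_1)$, which is zero under Assumption~\ref{a:unc}. Different prompts are independent under $\E_i$ and each $T$ is centered, so summing over $x\in\cB_i$ proves all three claims.
\end{proof}

\section{Examples}

These examples justify the two qualifications made in the Introduction. They are not used in the proofs. Both take $K(u)=2(1-u)$ on $[0,1]$.

\begin{example}[The variance bound can fail along a random path]\label{ex:path}
Let $m=B=1$, $G=4$, $h=1/2$, $\theta_0=0$ and $\eta_0=1$. Let $Z=Y$ be Bernoulli with mean $f(\theta)$, where $f:\mathbb R\to[1/4,3/4]$ is smooth and constant outside a compact set, with
\[
f(0)=1/2,\qquad f'(0)=3,\qquad f(3)=1/4,\qquad f(4)=3/4.
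\]
Assumptions \ref{a:iid}--\ref{a:lr} hold. The scores at $\theta_0$ are $\pm6$, so $k$ successes in the first group give $\theta_1=k(4-k)$. Thus $\theta_1=3$ with probability $1/2$, and $\theta_1=4$ with probability $3/8$. Both points are extrema of $f$, so the score vanishes there and the iterates never move again. On these two events $\widehat V_i^{(g)}$ converges in mean square to $1/4$ and $3/4$, respectively. Hence $\Var(\widehat V_i^{(g)})$ does not tend to zero, although $N_ih\to\infty$.
\end{example}

\begin{example}[The dependence on $G$ is necessary]\label{ex:G}
Let $m=2$, $B=1$, $G\ge2$ and $Z\equiv1$. Let there be four completions, with probabilities $(2\pm\cos\theta)/8$ and $(2\pm\sin\theta)/8$. Assumptions \ref{a:iid}--\ref{a:PL} hold, $\E^{\pi_\theta}S^2\ge1/12$, and $\gO=\nabla J=0$.

By \eqref{eq:split}, $\widehat V_i^{(g)}-1=GU/M$, where $M\le G(ih+2)$ and $U=\sum_j(w_j-h)\xi_j$. Unconditionally, the $\xi_j$ are independent Bernoulli$(1/2)$ variables. At least $\lfloor ih/2\rfloor$ weights satisfy $w_j\ge1$, so $\E U^2\ge\lfloor ih/2\rfloor/16$ for $h\le1/2$. Consequently,
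\[
\MSE(\gK(\theta_i))\ge\frac{\E U^2}{12G(ih+2)^2}\ge\frac{\lfloor ih/2\rfloor}{192\,G(ih+2)^2}.
\]
Take $h=i^{-1/2}$ and let $i\to\infty$. The right side is asymptotic to $1/(384G\sqrt i)$, whereas \eqref{eq:orig} is asymptotic to $2/(G^2\sqrt i)$. So the constant in front of \eqref{eq:orig} is at least $G/768$.

This example also explains why Theorem~\ref{thm:value}, like the original proof, conditions on the number of visits and not on their times. If all visits precede the window, then $\widehat V_i^{(g)}=2(G-1)/M$. This is near $0$ when $n_ih$ is large, although $V_i=1$.
\end{example}

\end{document}
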